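# The Value of Information in Routing Games on Parallel Networks: Π₂ᵖ-Completeness and the Exact Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the routing game of Grimsman, Hespanha and Marden, in which a router splits its traffic over $N$ parallel links and an attacker, having seen the split, floods the links with a limited budget. When the router knows only an interval containing the budget, the value of information is the least worst-case regret that it can guarantee. Those authors analyzed this quantity for two links and left general parallel networks open. We give three results. First, with binary-encoded data and the interval part of the input, deciding whether the value of information is zero is $\Pi_2^p$-complete. Unless the polynomial hierarchy collapses, the value cannot be approximated within any factor in polynomial time, even with free access to Stackelberg equilibria. Second, the value never exceeds $(N-1)/(4N-2)$ times the largest capacity, and this bound is attained for every $N\ge2$. Third, an additive error of $\varepsilon$ times the largest capacity can be achieved in time polynomial in the input size and $1/\varepsilon$.

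## I. Introduction

This paper concerns a *router* that must commit to a division of its traffic among parallel links, and an *attacker* that then floods some of those links. Grimsman, Hespanha and Marden [1] introduced this game as a model of the Crossfire attack [2]. The router's Stackelberg policy depends on the attacker's budget, which the router may not know. The *value of information* of [1] measures the additional traffic that is lost for this reason.

Three results of [1] are our starting point: the attacker's best response is NP-hard to compute, the worst budget for a given policy lies in a list of at most $2^N+2$ candidates, and on two links the value of information can be worked out explicitly. Extending the last result to parallel networks is posed there as future work. Related work on parallel links studies how a router can learn the attacker's behavior through repeated play [3]. To our knowledge, neither the complexity of the value of information nor its worst case on $N$ links has been determined.

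With a known budget, integer data and small demand, the router's problem is to find a point in the least core of a weighted voting game. That problem is intractable in general but has pseudo-polynomial algorithms [4], [5], and it can be solved in polynomial time with an NP oracle. Hardness beyond NP is known for min-max regret problems with a discrete decision and a separate uncertainty interval for each cost coefficient. These are $\Sigma_2^p$-complete for knapsack [6] and for broad classes of other problems [7], [8]. Those results do not cover the present setting, where the router chooses from a box intersected with a hyperplane and only one number is uncertain.

Our contributions are the following.

1. Theorem 1 shows that deciding whether one routing policy is optimal for every budget in a given interval is $\Pi_2^p$-complete, for binary-encoded data. Finding a policy of least worst-case regret is $\Pi_2^p$-hard.
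2. Theorem 2 shows that the largest value of information on $N\ge 2$ parallel links with maximum capacity $c_{\max}$ is exactly $\frac{N-1}{4N-2}\,c_{\max}$.
3. Theorem 3 gives an additive approximation scheme, which marks the limit of Theorem 1.

The first result, in Section III, shows that uncertainty about the budget is a separate source of difficulty. The problem stays hard for a router that can solve the game instantly at any budget it chooses. Unless the polynomial hierarchy collapses, the exponential list of budgets in [1] has no efficiently computable replacement.

The second result, in Section IV, shows that the amount at stake is always less than a quarter of the largest link. The worst-case constant is $1/6$ for two links and $1/5$ for three, and it increases to $1/4$.

We borrow several tools. Our reduction starts from a subset-sum problem of Eggermont and Woeginger [9], which was applied to bilevel knapsack in [10]. We certify optimality with balanced collections of sets in the sense of Shapley [11]. The idea that many copies of each weight make the proportional allocation optimal appears in the study of voting games by Kurz, Napel and Nohn [12]. Theorem 3 adapts the method of [4], which combines dynamic programming with the ellipsoid algorithm.

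## II. Model

We use the model of [1], writing $a$ for the budget denoted there by $r^a$. The network is a set $E$ of $N$ parallel edges with capacities $c_e>0$. For a vector $x$ and a set $S\subseteq E$, let $x(S):=\sum_{e\in S}x_e$. Let $C:=c(E)$, $c_{\max}:=\max_e c_e$ and $u_+:=\max\{u,0\}$.

The router has demand $r$ and chooses a policy from
$$\mathcal F:=\{f:\ 0\le f\le c,\ f(E)=r\}.$$
We assume $0<r<C$, since otherwise there is no choice to make, and we call $\rho:=r/C$ the *load*. An attacker with budget $a\in[0,C]$ observes $f$ and chooses $f^a$ with $0\le f^a\le c$ and $f^a(E)=a$. The blocked traffic is
$$B(f,f^a):=\sum_{e\in E}(f_e+f^a_e-c_e)_+ .$$
Define
$$B^*(f,a):=\max_{f^a}B(f,f^a),\qquad B^{\rm SE}(a):=\min_{f\in\mathcal F}B^*(f,a).$$
A minimizer is a *Stackelberg equilibrium (SE) policy* for $a$.

Suppose the router knows only that $a$ lies in a closed interval $\pi\subseteq[0,C]$. The *regret* of $f$ at $a$ is $B^*(f,a)-B^{\rm SE}(a)$. The *risk* of $f$ and the *value of information* are
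$$R(f,\pi):=\max_{a\in\pi}\big(B^*(f,a)-B^{\rm SE}(a)\big),\qquad V(\pi):=\min_{f\in\mathcal F}R(f,\pi).\tag{1}$$
Thus $V(\pi)=0$ exactly when one policy is an SE policy for all budgets in $\pi$.

**Example 1.** Let $c=(2,5,5)$, $r=6$ and $\pi=[0,12]$. Against budget $2$, the policy $(0,3,3)$ loses nothing. Against budget $10$, the policy $(2,2,2)$ loses $4$. A policy $f$ loses at least $f_1$ to the first attacker, who can fill edge 1, and at least $6-f_1$ to the second, who can fill edges 2 and 3. Its risk is therefore at least $\max\{f_1,2-f_1\}\ge1$. Theorem 2 will show that $V(\pi)=1$, and that no three-link network with $c_{\max}=5$ has a larger value.

It is convenient to compare each policy with the *proportional policy* $\rho c$. For a policy $f$ we write $d:=f-\rho c$, so that $d(E)=0$. We also define
$$\delta(a):=\rho a-B^{\rm SE}(a),\qquad \psi(u):=\max\{(1-\rho)u,\,-\rho u\}.$$
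Note that $\psi(0)=0$ and $\psi(u)>0$ for $u\neq0$. Let $a_S$ be the point of $\pi$ nearest to $c(S)$. Formula (4) below is a form of [1, Lemma 2].

**Lemma 1.** *The functions $B^*(f,\cdot)$ and $B^{\rm SE}$ are nondecreasing and 1-Lipschitz, and $0\le\delta(a)\le\rho a$. Moreover,*
$$B^*(f,a)=\max_{S\subseteq E}\{f(S)-(c(S)-a)_+\},\tag{2}$$
$$B^*(f,a)-B^{\rm SE}(a)=\delta(a)+\max_{S\subseteq E}\{d(S)-\psi(c(S)-a)\},\tag{3}$$
$$R(f,\pi)=\max_{S\subseteq E}\{d(S)+\delta(a_S)-\psi(c(S)-a_S)\}.\tag{4}$$

*Proof.* We have $B(f,f^a)=\max_S\{f(S)+f^a(S)-c(S)\}$, and the largest feasible value of $f^a(S)$ is $\min\{a,c(S)\}$. This gives (2), and with it the monotonicity and Lipschitz properties.

The term for $S$ in (2) equals $\rho a+d(S)-\psi(c(S)-a)$, which gives (3). Taking $d=0$ shows that $B^{\rm SE}(a)\le\rho a$, and clearly $B^{\rm SE}(a)\ge0$.

For fixed $S$, the function $a\mapsto f(S)-(c(S)-a)_+-B^{\rm SE}(a)$ is nondecreasing for $a\le c(S)$ and nonincreasing for $a\ge c(S)$. Its maximum over $\pi$ is attained at $a_S$, which gives (4). ∎

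## III. Problem Hardness

This section determines the complexity of the following problem. All numbers are rational and written in binary.

**Problem 1.** Given a parallel network with capacities $c$, a demand $r$, an interval $\pi$ and a threshold $t\ge0$, decide whether $V(\pi)\le t$.

Recall that $\Pi_2^p$ consists of the problems of the form "for all $x$ there exists $y$ such that $P(x,y)$," where $x$ and $y$ have polynomial length and $P$ is decidable in polynomial time [13]. If a $\Pi_2^p$-hard problem can be solved in polynomial time with an NP oracle, then the polynomial hierarchy collapses.

**Theorem 1.** *Problem 1 is $\Pi_2^p$-complete. For every fixed rational load $\rho\in(0,1)$, it remains so when $t=0$ and the capacities and the endpoints of $\pi$ are integers. Under the same restrictions on the network and interval, finding a policy of minimum risk is $\Pi_2^p$-hard under Turing reductions.*

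Membership in $\Pi_2^p$ is proved in Appendix A. For hardness we reduce from the following problem.

**Problem 2.** Given positive integers $w_1,\dots,w_k$ and $L\le U$, decide whether every integer $z\in[L,U]$ is *representable*, meaning that $z=w(I)$ for some $I\subseteq\{1,\dots,k\}$.

Problem 2 is $\Pi_2^p$-complete [9], and Appendix B recalls the short hardness proof. We may assume that $U$ is representable. Indeed, adding an item of weight $U+1$ and replacing $U$ by $U+1$ does not change the answer.

The idea of the reduction is as follows. The proportional policy is optimal at a budget if the attacker can randomize over sets that use this budget exactly, while hitting all edges equally often. We build a network with one very large edge, which belongs to such a set only if a corresponding integer is representable. Additional edges let the attacker equalize all the other probabilities.

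Let $W:=\sum_iw_i$, and let $M=2^K$ be the least power of two exceeding $W$, so that $K\ge1$. Set
$$m_j:=M+2^j\quad(0\le j\le K),\qquad m_{K+1}:=M,$$
$$\sigma:=\sum_{j=0}^{K+1}m_j,\qquad h:=K+3,\qquad A:=h\sigma .$$
The network consists of

- a set $J$ of $k$ *item edges*, with capacities $w_1,\dots,w_k$;
- a set $Q$ of *filler edges*, containing $2h$ edges of capacity $m_j$ for each $j=0,\dots,K+1$;
- one *trunk edge* $e^\star$, with capacity $A$.

Then $c(Q)=2A$ and $C=3A+W$. We take $r=\rho C$ and $\pi=[A+L,A+U]$. The construction takes polynomial time, and $U\le W<M<A$.

The first lemma says that the filler can absorb any integer budget near $A$ exactly and evenly.

**Lemma 2.** *For every integer $x$ with $|x-A|\le M$, there is a random set $X_x\subseteq Q$ that always satisfies $c(X_x)=x$ and contains each filler edge with probability $x/(2A)$.*

*Proof.* Let $\mathbf e_0,\dots,\mathbf e_{K+1}$ be the unit vectors of $\mathbb R^{K+2}$, and let
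$$v_j:=2\mathbf e_j-\mathbf e_{j+1}-\mathbf e_{K+1}\quad(0\le j<K),\qquad v_K:=\mathbf e_K-2\mathbf e_{K+1}.$$
These $K+1$ vectors are orthogonal to $m=(m_0,\dots,m_{K+1})$. They are in echelon form, so they are a basis of $m^\perp$.

Put $\theta:=x/\sigma$, so that $|\theta-h|\le1$. Both $\theta\mathbf 1$ and the integer vector $x(\mathbf e_0-\mathbf e_{K+1})$ have inner product $x$ with $m$. Hence there are real numbers $\lambda_j$ with
$$\theta\mathbf 1=x(\mathbf e_0-\mathbf e_{K+1})+\sum_{j=0}^K\lambda_jv_j .$$
Round each $\lambda_j$ randomly to its floor or ceiling, preserving its mean. The right side becomes a random integer vector $\nu$ with $m\cdot\nu=x$ and $\mathbb E\nu=\theta\mathbf 1$.

In each coordinate, the absolute values of the entries of $v_0,\dots,v_K$ sum to at most $K+2$. Thus $|\nu_j-h|\le K+3=h$, that is, $0\le\nu_j\le2h$. Form $X_x$ by choosing, for each $j$, a uniformly random set of $\nu_j$ of the $2h$ edges of capacity $m_j$. Each filler edge is chosen with probability $\theta/(2h)=x/(2A)$. ∎

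We will also use the policy $f^\varepsilon$ that shifts a little traffic onto the trunk:
$$f^\varepsilon_{e^\star}:=\rho A+\varepsilon(C-A),\qquad f^\varepsilon_e:=(\rho-\varepsilon)c_e\quad(e\ne e^\star).$$
It is feasible for all small $\varepsilon>0$, and it has $d(S)<0$ for every nonempty set $S$ that avoids the trunk.

**Lemma 3.** *Let $z\in[L,U]$ be an integer and let $a=A+z$.*

1. *If $z$ is representable, then $\delta(a)=0$, and every SE policy for $a$ has $d(Q)=0$.*
2. *If $z$ is not representable, then no set of capacity $a$ contains the trunk, and $\delta(a)>0$.*

*Proof.* Suppose that $z=c(I)$ with $I\subseteq J$. Let $y:=a/C$. Since $2a\le2A+2W<C$, we have $y<1/2$. Define a random set by
$$S:=\begin{cases}\{e^\star\}\cup I&\text{with probability }y,\\ (J\setminus I)\cup X_{a-c(J\setminus I)}&\text{with probability }y,\\ X_a&\text{with probability }1-2y.\end{cases}$$
Both subscripts are within $W$ of $A$, so Lemma 2 applies, and $c(S)=a$ always. The trunk and each item edge lie in $S$ with probability $y$. All filler edges lie in $S$ with a common probability, and the identity $\mathbb E\,c(S)=yC$ forces this probability to be $y$ too.

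By (2), every policy satisfies $B^*(f,a)\ge\mathbb E f(S)=yr=\rho a$. Hence $\delta(a)=0$. If $f$ is an SE policy for $a$, then (3) gives $d(S)\le0$ for every outcome, while $\mathbb E\,d(S)=y\,d(E)=0$. So $d(S)=0$ with probability one. The third case has positive probability, and therefore $0=\mathbb E\,d(X_a)=\frac a{2A}\,d(Q)$.

Now suppose that $z$ is not representable. If a set of capacity $a$ contained the trunk, its other edges would have total capacity $z<M$. They would all be item edges, which is impossible.

Consider the maximum in (3) for $f^\varepsilon$. The terms with $c(S)=a$ are negative, because these sets avoid the trunk. The other terms are negative at $\varepsilon=0$, and so remain negative for small $\varepsilon>0$. Since regret is nonnegative, $\delta(a)>0$. ∎

We can now prove the hardness claims in Theorem 1. Note that every $a_S$ is an integer in $\pi$.

Suppose that every integer in $[L,U]$ is representable. Then $\delta(a_S)=0$ for all $S$, and (4) shows that the proportional policy has risk zero. Every policy of minimum risk is then an SE policy for $A+U$. By Lemma 3,
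$$V(\pi)=0,\ \text{ and every policy of minimum risk has }d(Q)=0.\tag{5}$$

Suppose instead that some integer in $[L,U]$ is not representable. Let $a^*$ maximize $\delta$ over the integers in $\pi$, and put $\Delta:=\delta(a^*)>0$. For the proportional policy, every term of (4) is at most $\Delta$. Equality requires $c(S)=a_S$ and $\delta(a_S)=\Delta$, and by Lemma 3 such a set $S$ avoids the trunk. Passing to $f^\varepsilon$ strictly lowers these terms, and for small $\varepsilon$ it keeps the others below $\Delta$. Hence $V(\pi)<\Delta$.

Let $f$ be any policy of minimum risk. Applying (4) to the outcomes of $X_{a^*}$ gives $d(X_{a^*})+\Delta\le V(\pi)<\Delta$. Taking expectations gives $d(Q)<0$. Since $U$ is representable, Lemma 3 shows that $f$ is not an SE policy for $A+U$. Therefore
$$V(\pi)>0,\ \text{ and every policy of minimum risk has }d(Q)<0.\tag{6}$$

By (5) and (6), the answer to Problem 2 is yes exactly when $V(\pi)=0$. The answer can also be read from any policy of minimum risk. ∎

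An NP oracle can find a maximizing set in (2). By the equivalence of separation and optimization [14], it can therefore also be used to compute $B^{\rm SE}(a)$ and an SE policy in polynomial time. The next statement thus covers algorithms that are given best responses and equilibria for free.

**Corollary 1.** *Unless the polynomial hierarchy collapses, no polynomial-time algorithm with an NP oracle can do any of the following on all instances:*

1. *find a policy of minimum risk;*
2. *approximate $V(\pi)$ within a finite multiplicative factor, even one that depends on the instance;*
3. *list budgets in $\pi$ such that restricting the maximum in (1) to the list leaves $V(\pi)$ unchanged.*

*Proof.* The first claim is part of Theorem 1. A multiplicative approximation decides whether $V(\pi)=0$, which gives the second. Given a list as in the third claim, compute $B^{\rm SE}$ at each listed budget. By (2), $V(\pi)$ is then the value of a linear program whose constraints can be separated with the oracle, so it can be computed exactly. ∎

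## IV. The Value of Information

Although $V(\pi)$ is hard to compute for a given network, its worst case over all $N$-link networks has a simple form. We derive this first and then turn to approximation.

### A. The Worst Case in $N$-Link Networks

**Theorem 2.** *For every parallel network with $N\ge2$ edges, every demand and every interval $\pi$,*
$$V(\pi)\le\frac{N-1}{4N-2}\,c_{\max}.$$
*Equality holds when $c=\big(\frac{N-1}{2N-1},1,\dots,1\big)$, $r=C/2$ and $\pi=[0,C]$.*

Throughout this subsection we scale so that $c_{\max}=1$, and we write
$$n:=N-1,\qquad \kappa:=\frac n{4n+2},\qquad q:=\rho(1-\rho).$$

We begin with the extremal network, which generalizes Example 1. Its small edge has capacity $s=n/(2n+1)$, and $r=n(1-s)=Ns$. Against budget $s$, the policy $(0,1-s,\dots,1-s)$ loses nothing. Against budget $n=C-s$, the policy $(s,\dots,s)$ loses $r-s$, by (2). An arbitrary policy loses at least $f_1$ at the first budget and at least $r-f_1$ at the second. Its risk is therefore at least
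$$\max\{f_1,\ s-f_1\}\ge s/2=\kappa .$$

It remains to prove the upper bound. Enlarging $\pi$ cannot decrease $V(\pi)$, so we take $\pi=[0,C]$. With $\delta_S:=\delta(c(S))$, formula (4) becomes
$$R(f,\pi)=\max_{S\subseteq E}\{d(S)+\delta_S\}.\tag{7}$$
Here $\delta_\emptyset=\delta_E=0$. We abbreviate $\delta_{\{j\}}$ to $\delta_j$.

**Lemma 4.** *Let $S$ be a nonempty proper subset of $E$, with $a=c(S)$ and $b=C-a$. Then*
$$\delta_S\le\max\Big\{\frac{qb}{b+\rho},\ \frac{qa}{a+1-\rho}\Big\}.\tag{8}$$
*Moreover, every edge $j$ satisfies*
$$N\delta_j\le\sum_{e\in E}\psi(c_e-c_j).\tag{9}$$

*Proof.* Let $f$ be an SE policy for $a$. By (3),
$$d(T)\le\psi(c(T)-a)-\delta_S\qquad\text{for all }T\subseteq E.\tag{10}$$
For $S=\{j\}$, summing (10) over all singletons $T$ gives (9).

To prove (8), order the edges by nonincreasing $d_e/c_e$, and let $P_i$ consist of the first $i$ edges. Let $\Phi$ be the piecewise linear function on $[0,C]$ through the points $(c(P_i),d(P_i))$. It is concave and vanishes at $0$ and $C$. By the greedy solution of the fractional knapsack problem, $\Phi(c(T))\ge d(T)$ for every $T$. Taking $T=S$ in (10), we obtain
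$$\Phi(b)\ge d(E\setminus S)=-d(S)\ge\delta_S .$$

Choose $i$ with $c(P_{i-1})\le a\le c(P_i)$. Let $\ell:=c(P_i)-c(P_{i-1})\le1$ and $x:=c(P_{i-1})+\rho\ell$. Adding (10) for $P_{i-1}$ and $P_i$, with weights $1-\rho$ and $\rho$, gives
$$\Phi(x)\le q\ell-\delta_S .$$

If $x\le b$, concavity gives $\Phi(x)\ge\delta_Sx/b\ge\delta_S\rho\ell/b$. Hence
$$\delta_S\le\frac{q\ell}{1+\rho\ell/b}\le\frac{qb}{b+\rho}.$$
If $x>b$, concavity gives $\Phi(x)\ge\delta_S(C-x)/a\ge\delta_S(1-\rho)\ell/a$. In the same way, $\delta_S\le qa/(a+1-\rho)$. ∎

By (7) and (8), the proportional policy always has risk at most $\rho(1-\rho)c_{\max}$. To reach the exact constant we may have to adjust it on two edges.

We first reduce to $\rho\le1/2$. The map $f\mapsto c-f$ is a bijection between the policies for demand $r$ and those for demand $C-r$. Replacing $S$ by its complement in (2) gives
$$B^*(c-f,\,C-a)=B^*(f,a)+C-r-a .$$
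The added term does not depend on $f$, so the regret of $c-f$ at $C-a$ equals the regret of $f$ at $a$. The two demands therefore have the same value $V([0,C])$.

**Lemma 5.** *Suppose that $\rho\le1/2$ and that $\delta_{S_0}>\kappa$ for some set $S_0$. Then $S_0$ is a single edge, say edge 1. Every other edge has capacity greater than $3/4$, and*
$$\delta_1+\delta_S\le2\kappa\qquad\text{for all }S\ne\{1\}.\tag{11}$$

*Proof.* Put
$$\alpha:=\frac{qn}{n+\rho},\qquad\beta:=\frac{qn}{n+1-\rho}.$$
Then $\beta\le\alpha$. Since $q\le1/4$,
$$\alpha+\beta=\frac{qn(2n+1)}{n^2+n+q}\le\frac n{2n+1}=2\kappa,\tag{12}$$
so $\beta\le\kappa$. In (8) we always have $a,b\le n$. Thus $\delta_S\le\alpha$ for every $S$, and the second entry of the maximum in (8) is at most $\beta$.

*Step 1: $S_0$ is a singleton.* The inequality $\alpha>\kappa$ rearranges to $(1-2\rho)\big((2n+1)\rho-n\big)>0$. Hence
$$\rho>\frac n{2n+1},\qquad\text{and so}\qquad\frac{\rho}{1-\rho}>\frac n{n+1}>\frac{n-1}n .\tag{13}$$
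If $S$ is a proper subset with $|S|\ge2$, then $b\le n-1<n\rho/(1-\rho)$. The first entry in (8) is then also at most $\beta$. So $\delta_S\le\beta\le\kappa$ for every set that is not a singleton. It follows that $S_0$ is a singleton, which we call $\{1\}$. By (12), inequality (11) holds for every $S$ that is not a singleton.

*Step 2: the other edges are large.* Let $b:=C-c_1$. Since $\delta_1>\beta$, inequality (8) gives $\kappa<qb/(b+\rho)$. Therefore
$$\begin{aligned}4+\frac2n=\frac1\kappa&>\frac1\rho+\frac{1+1/b}{1-\rho}\ \ge\ \Big(1+\sqrt{1+1/b}\Big)^2\\&\ge4+\frac1b+\frac1{b+1/2}\ \ge\ 4+\frac2{b+1/4}.\end{aligned}$$
The last three inequalities use, in order, Cauchy–Schwarz, the bound $\sqrt{1+1/b}\ge1+1/(2b+1)$, and convexity of $1/x$. Thus $b>n-1/4$. The $n$ edges other than edge 1 have capacity at most $1$, so each has capacity greater than $3/4$.

*Step 3: the remaining singletons.* Since $\rho\le1/2$, we have $\psi(u)\le(1-\rho)|u|$. If $c_1>3/4$, then (9) and (13) would give
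$$\delta_1\le\frac{n(1-\rho)}{4N}<\frac\kappa2,$$
a contradiction. So $c_1\le3/4$.

Fix $j\ne1$. Using $\delta_1\le\rho c_1$, we have $\psi(c_1-c_j)=\rho(c_j-c_1)\le\rho-\delta_1$. Each of the $n-1$ edges $e\notin\{1,j\}$ contributes at most $(1-\rho)/4$ to (9). Since $\delta_1\le\alpha$, it follows that
$$N(\delta_1+\delta_j)\le n\alpha+\rho+\frac{(n-1)(1-\rho)}4 .$$
If $n=1$, the right side is $2\rho/(1+\rho)\le2/3=2\kappa N$. If $n\ge2$, then $\alpha\le1/4$, $\rho\le1/2$ and, by (13), $1-\rho\le3/5$. The right side is then at most $(8n+7)/20<2N/5\le2\kappa N$. This proves (11). ∎

We now finish the proof of Theorem 2. If $\delta_S\le\kappa$ for all $S$, the proportional policy has risk at most $\kappa$ by (7).

Otherwise Lemma 5 applies. Starting from the proportional policy, move $\eta:=\delta_1-\kappa>0$ units of traffic from edge 1 to edge 2. This is feasible, because $\eta\le\delta_1\le\rho c_1$ and $\eta\le1/4<(1-\rho)c_2$. In (7), the term for $S=\{1\}$ equals $\kappa$. By (11), every other term is at most
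$$\eta+\delta_S=\delta_1+\delta_S-\kappa\le\kappa .$$
Hence $V(\pi)\le\kappa$. ∎

### B. Additive Approximation

Theorem 2 identifies $c_{\max}$ as the scale of the value of information. On that scale, the problem can be solved efficiently to any inverse-polynomial accuracy.

**Theorem 3.** *Given a parallel network, a demand, an interval $\pi$ and a rational $\varepsilon\in(0,1)$, one can compute a policy $f$ and a number $\hat V$ with*
$$R(f,\pi)\le V(\pi)+\varepsilon c_{\max},\qquad|\hat V-V(\pi)|\le\varepsilon c_{\max},$$
*in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Let $\gamma:=\varepsilon c_{\max}/(2N+2)$, and obtain $\tilde c$ by rounding each capacity down to a multiple of $\gamma$. Keeping the original feasible set $\mathcal F$, define
$$\tilde B(f,a):=\max_S\{f(S)-(\tilde c(S)-a)_+\},\qquad\tilde B^{\rm SE}(a):=\min_{f\in\mathcal F}\tilde B(f,a).$$
Both exceed their exact counterparts by an amount in $[0,N\gamma]$. So $\tilde B-\tilde B^{\rm SE}$ is within $N\gamma$ of the true regret.

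Let $G$ be the grid of step $\gamma$ in $\pi$ that starts at its left endpoint, and put
$$\tilde R(f):=\max_{a\in G}\big(\tilde B(f,a)-\tilde B^{\rm SE}(a)\big).$$
The true regret is a difference of two nondecreasing 1-Lipschitz functions of $a$, so it is 1-Lipschitz. Hence $|\tilde R(f)-R(f,\pi)|\le(N+1)\gamma=\varepsilon c_{\max}/2$ for every $f$. It suffices to return a minimizer of $\tilde R$ and its value.

The grid has $O(N^2/\varepsilon)$ points, and $\tilde c(S)$ takes $O(N^2/\varepsilon)$ values. The knapsack dynamic program finds a set maximizing $f(S)$ for each of these values. This is a polynomial-time separation oracle for the linear programs defining the numbers $\tilde B^{\rm SE}(a)$, $a\in G$, and then for the linear program minimizing $\tilde R$. All of them can be solved in polynomial time [14]. ∎

## V. Conclusion

We have determined how far the two-link analysis of [1] extends to parallel networks. Deciding whether information about the budget has any value is $\Pi_2^p$-complete. An efficient formula, a short computable list of test budgets and a multiplicative approximation would each collapse the polynomial hierarchy. The worst case, by contrast, is exactly $\frac{N-1}{4N-2}c_{\max}$, and additive approximation is tractable.

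Our reduction chooses the interval $\pi$, and we leave open the complexity of computing $V([0,C])$. We also do not determine the sharp constant for parallel networks when the value of information is measured against the demand $r$ instead of the largest capacity.

## Appendix

### A. Proof that Problem 1 Is in $\Pi_2^p$

We use Helly's theorem: if a finite family of convex subsets of an $(N-1)$-dimensional affine space has empty intersection, then so does some subfamily of at most $N$ members. The set $\mathcal F$ lies in such a space. Write $g_S(f,a):=f(S)-(c(S)-a)_+$, which is affine in $f$.

For a nonempty family $\mathcal T$ of at most $N$ subsets of $E$, let
$$B_{\mathcal T}(a):=\min_{f\in\mathcal F}\max_{T\in\mathcal T}g_T(f,a).$$
This is the value of a linear program of polynomial size, and $B_{\mathcal T}(a)\le B^{\rm SE}(a)$. The convex sets $\{f\in\mathcal F:g_T(f,a)<B^{\rm SE}(a)\}$, for $T\subseteq E$, have empty intersection. By Helly's theorem, some $\mathcal T$ therefore satisfies $B_{\mathcal T}(a)=B^{\rm SE}(a)$.

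By (4), $V(\pi)\le t$ if and only if the convex sets
$$H_S:=\{f\in\mathcal F:\ g_S(f,a_S)\le t+B^{\rm SE}(a_S)\},\qquad S\subseteq E,$$
have a common point. By Helly's theorem again, this holds if and only if every $N$ of them do.

Thus $V(\pi)\le t$ is equivalent to the following statement. For all sets $S_1,\dots,S_N$, there exist nonempty families $\mathcal T_1,\dots,\mathcal T_N$, each of at most $N$ sets, such that the linear system
$$f\in\mathcal F,\qquad g_{S_i}(f,a_{S_i})\le t+B_{\mathcal T_i}(a_{S_i})\quad(i=1,\dots,N)$$
is feasible. The quantified objects have polynomial length, and the final condition is checked by solving $N+1$ linear programs of polynomial size. ∎

### B. Hardness of Problem 2

This result is due to [9], and we include an argument for convenience. Deciding a sentence $\forall x_1,\dots,x_p\,\exists y\ \varphi(x,y)$, with $\varphi$ in 3-CNF, is $\Pi_2^p$-complete [13].

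The textbook reduction from 3-SAT to Subset Sum turns $\varphi$ into a target $\tau$ and a list of positive integers that includes one number for each literal. Every subset with sum $\tau$ selects exactly one literal of each variable. The assignments obtained in this way are precisely those that satisfy $\varphi$.

Multiply all the numbers by $2^p$. Then add $2^{i-1}$ to the number of the positive literal $x_i$, for $i=1,\dots,p$. The added amounts total less than $2^p$, so they cause no carry. For $0\le u<2^p$, the integer $2^p\tau+u$ is therefore representable exactly when the assignment to $x$ given by the binary digits of $u$ extends to a satisfying assignment. Taking $L=2^p\tau$ and $U=L+2^p-1$ completes the reduction. ∎
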